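# On Invariant Priors and Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal prior $2^{-K(x)}$ is invariant under computable reparametrization and regrouping, and it can absorb old evidence as background knowledge. We prove a converse. Consider a lower semi-computable rule that assigns a prior to each state of knowledge. Suppose that it is regrouping invariant, that additional knowledge does not hurt it, and that its posteriors are again priors of the rule. Then the rule is $2^{-\beta K}$ for a single number $\beta\ge1$, up to a logarithmic term in the exponent. Laplace's indifference principle forces $\beta=1$, and so does infinite entropy. The rule then equals the universal prior within one constant factor on all finite classes. In general it does so within a factor that grows more slowly than every unbounded monotone computable function. This factor cannot be removed, and no axiom can be dropped. No axiom mentions program length, simplicity, or dominance. We also classify the priors that are merely invariant, and characterize the universal prior exactly as the only admissible semi-computable regrouping invariant prior.

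**Contents.** 1 Introduction. 2 Invariant Priors. 3 Priors with Background Knowledge. 4 How to Choose the Exponent. 5 Discussion. A Proofs.

**Keywords.** Universal prior, Kolmogorov complexity, Occam's razor, reparametrization invariance, regrouping invariance, conjugate priors, old evidence, axiomatic characterization.

## 1 Introduction

> *"... the simpler laws have the greater prior probabilities."*
> — Harold Jeffreys (1961)

Should beliefs about a coin depend on whether it is described by its bias or by its odds? Should the probability of a black ball depend on whether the other colors are told apart? Should it matter whether a fact was learned before or after the prior was written down? Objective Bayesians would like to answer no each time [Jef46, Wal96]. These are demands of consistency, and they seem unrelated to any preference for simple hypotheses.

Hutter [Hut07] showed that the universal prior, which is built on such a preference, meets demands of this kind within constant factors. He offered this as a justification of the prior. How much it justifies depends on what else meets the same demands. If very different priors do, invariance is a convenient feature. If none do, the demands imply Occam's razor.

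The known characterizations do not settle this. The universal prior is the largest lower semi-computable prior [Lev74, Gác74, Cha75], but this assumes dominance over all competitors. Later work compares different universal constructions with each other [WSH11, Ste15]. The closest result is Shen's axiomatization of *plain* complexity [SUV17, Ch. 1]. It assumes semi-computability, non-increase under computable maps, and that $\Theta(2^n)$ strings have complexity below $n$. The last axiom prescribes the scale of complexity at every level. Taveneaux [Tav11] showed that the natural analogues of Shen's axioms fail to characterize *prefix* complexity $K$, which is the version that defines a prior.

Our goal is to derive $K$ from statistical principles, with no dominance or counting assumption. The result resembles Shannon's characterization of entropy [Sha48]: symmetry and a chain rule leave only a unit of measurement free.

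Section 2 studies invariance alone. Section 3 adds background knowledge and states the main result, Theorem 3. Section 4 fixes the unit and examines the remaining slack. Section 5 discusses limitations. The longer proofs are in Appendix A.

Theorem 1 is elementary. Theorems 2, 3, 5 and 6 are new to the best of our knowledge. Borrowed proof ideas are credited where they are used.

## 2 Invariant Priors

We define the two invariance principles and determine which priors obey them, first among all priors and then among the semi-computable ones.

**Notation.** Hypotheses are coded as binary strings. We identify strings with natural numbers in length-lexicographic order, so the empty string $\epsilon$ is $0$. The length of $x$ is $\ell(x)$, and $\langle x,y\rangle:=1^{\ell(x)}0xy$. We drop the brackets inside function arguments. An omitted condition is $\epsilon$.

A *map* is a partial computable function, and statements about $f(x)$ refer to $x$ in its domain. The symbols $\le^+,=^+$ and $\le^\times,=^\times$ hide additive and multiplicative constants. These may depend on the prior and on the maps involved, but not on their arguments. Logarithms are binary, and $O(\log n)$ means $O(\log(n+2))$. We abbreviate lower and upper semi-computable by l.s.c. and u.s.c.

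A *prior* is a function $w>0$ with $\sum_xw(x)\le1$. We use its rounded code length
$$\kappa(x):=\min\{k\in\mathbb N: w(x)>2^{-k}\}=^+-\log w(x).$$
It satisfies $\sum_x2^{-\kappa(x)}\le1$. If $w$ is l.s.c., the relation $\kappa(x)\le k$ is enumerable.

**Kolmogorov complexity.** Let $U$ be a universal prefix machine and $K(x|z):=\min\{\ell(p):U(p,z)=x\}$. We use these standard facts [LV08, SUV17].

- (1a) $K$ is u.s.c. and $\sum_x2^{-K(x|z)}\le1$.
- (1b) $K(x)\le^+\ell(x)+K(\ell(x))$, $\;K(n)=O(\log n)$, and $K(i|N)\le^+\log N$ for $1\le i\le N$.
- (1c) $K(f(x,z)|z)\le^+K(x|z)\le^+K(x|g(z))$ for maps $f,g$.
- (1d) If $P\ge0$ is l.s.c. and $\sum_xP(x|z)\le1$ for all $z$, then $P(x|z)\le^\times2^{-K(x|z)}$.
- (1e) $K(x,y|z)=^+K(x|z)+K(y|t,z)$ for $t=\langle x,K(x|z)\rangle$.

**Reparametrization and regrouping.** A prior is *reparametrization invariant* if
$$w(f(x))=^\times w(x)\quad\text{for every injective map }f,\tag2$$
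and *regrouping invariant* if
$$\sum_{x:f(x)=y}w(x)\le^\times w(y)\quad\text{for every map }f.\tag3$$
Every map has a right inverse on its range that is again a map. Hence (3) implies the reverse inequality on the range of $f$, and it implies (2). By (1d), the universal prior $2^{-K}$ satisfies both.

These are the principles of [Hut07, Sec. 4]. We let the parameter set be any enumerable set, such as the set of halting programs. This is why maps may be partial.

**Invariance implies Occam's razor.** The first result assumes nothing about the computability of $w$. It says that invariance is Lipschitz continuity in the information distance of [BGL+98].

**Theorem 1.** *A prior is reparametrization invariant if and only if, for some $c$,*
$$|\kappa(x)-\kappa(y)|\le^+c\,[K(x|y)+K(y|x)].\tag4$$
*In particular, every such prior satisfies $w(x)\ge^\times2^{-cK(x)}$.*

*Proof.* Assume (2). The maps $x\mapsto\langle x,\epsilon\rangle$, $v\mapsto v0$ and $v\mapsto v1$ are injective. Hence $|\kappa(x,q)-\kappa(x)|\le^+c_0\ell(q)$ for some $c_0$.

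Let $f(x,q)$ be a map that is injective in $x$ for each $q$. Then $\langle x,q\rangle\mapsto\langle f(x,q),q\rangle$ is injective. Attaching $q$, applying this map, and removing $q$ gives
$$|\kappa(f(x,q))-\kappa(x)|\le^+2c_0\ell(q).\tag5$$
Define $f(x,\langle p,p'\rangle):=y$ if $U(p,x)=y$ and $U(p',y)=x$. This is injective in $x$, and choosing shortest $p,p'$ gives (4). Taking $y=\epsilon$ gives the last claim.

Conversely, $K(f(x)|x)$ and $K(x|f(x))$ are bounded for every injective map $f$, so (4) implies (2). ∎

**Consequences for prediction.** Let $\nu_1,\nu_2,\dots$ enumerate the l.s.c. semimeasures on sequences, and let $\xi=\sum_iw(i)\nu_i$. If the data are drawn from a measure $\mu=\nu_i$, the total expected squared Hellinger error of $\xi$ is at most $\ln w(i)^{-1}$ [Hut07, Sec. 2]. So every invariant prior has a Solomonoff bound of order $K(\mu):=K(i)$.

No invariant prior is computable. Otherwise we could compute from $n$ a string $x$ with $\kappa(x)>n$, and this string would have $K(x)=O(\log n)$.

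**All semi-computable invariant priors.** Call $\psi:\mathbb N\to\mathbb N$ a *profile* if it is u.s.c., $\psi(n)\ge n$, and $0\le\psi(n+1)-\psi(n)\le O(1)$.

**Theorem 2.** *Every l.s.c. reparametrization invariant prior has a profile $\psi$ with*
$$-\log w(x)=\psi(K(x))+O(\log K(x)).\tag6$$
*If $w$ is regrouping invariant, $\psi$ can be chosen strictly increasing.*

*Conversely, for every profile, $2^{-\psi(K(x))}$ is an l.s.c. reparametrization invariant prior. It is regrouping invariant if $\psi$ is strictly increasing.*

To logarithmic accuracy, then, an invariant prior depends only on the complexity of a hypothesis. But the penalty for complexity is far from unique. For example, $\psi(n)/n$ may oscillate between 1 and 2. Invariance alone does not single out the universal prior.

## 3 Priors with Background Knowledge

We now require that a prior can also be updated consistently. This reduces the function $\psi$ to one number.

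**Four axioms.** A *rule* assigns a prior $w(\cdot|z)$ to every string $z$ of background knowledge. We define $\kappa(x|z)$ as before. All constants below are independent of $x,y,z$.

- **A1 (Semi-computability).** $w(x|z)$ is l.s.c.
- **A2 (Regrouping invariance).** $\sum_{x:f(x,z)=y}w(x|z)\le^\times w(y|z)$ for every map $f$.
- **A3 (Knowledge does not hurt).** $w(x|z)\ge^\times w(x|g(z))$ for every map $g$.
- **A4 (Conjugacy).** For all $x,z$ there is a string $t$ such that
$$w(x,y|z)=^\times w(x|z)\,w(y|t,z)\quad\text{for all }y.$$

Axiom A3 says that recoding or discarding knowledge raises no weight by more than a constant factor. For the universal prior, discarding knowledge is considered in [Hut07, Sec. 6].

For A4, note that $\sum_yw(x,y|z)=^\times w(x|z)$ by A2. So $w(x,y|z)/w(x|z)$ is the posterior of $y$ after $x$ has been observed. The axiom asks that this posterior can also be obtained as a prior, by adding *something* to the background. Thus new evidence can always be turned into old evidence. The string $t$ may have any length and need not be computable from $x$ and $z$.

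**Rules that satisfy the axioms.** For every u.s.c. real $\beta\ge1$, the rule $2^{-\beta K(x|z)}$ satisfies A1–A4. Axioms A1, A3 and A4 follow from (1a), (1c) and (1e). Axiom A2 follows from (1d) and $\sum_ia_i^\beta\le(\sum_ia_i)^\beta$. Weights of this form are known from algorithmic thermodynamics, where $\beta$ is an inverse temperature [Tad02, BS12].

**The characterization.** There are essentially no other solutions. Put
$$\alpha(x|z):=\min\{K(n|z):n\ge K(x|z)\}.$$
This is the cost of naming any upper bound on the complexity of $x$.

**Theorem 3.** *Let $w$ satisfy A1–A4. There is a unique real $\beta$ such that, for all $x,z$,*
$$-\log w(x|z)=\beta K(x|z)+O(\log K(x|z)).\tag7$$
*The values of $\beta$ that occur are exactly the u.s.c. reals $\beta\ge1$. If $\beta$ is computable, then for some $c$*
$$\beta K(x|z)\;\le^+\;-\log w(x|z)\;\le^+\;\beta K(x|z)+c\,\alpha(x|z).\tag8$$

The proof studies the cost of $n$ arbitrary bits under the most favorable background. Conjugacy makes this cost additive in $n$. Semi-computability lets us search for a favorable background, and A3 then makes it available everywhere. Padding a shortest program to $n$ bits transfers the cost per bit to arbitrary objects.

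**Size of the error term.** Suppose $z$ lists a finite class that contains $x$. Then a bound on $K(x|z)$ is computable from $z$, so $\alpha(x|z)=O(1)$. For computable $\beta$ we obtain
$$w(x|z)=^\times2^{-\beta K(x|z)},$$
with one constant for all finite classes.

In general, let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded, and put $j=h(K(x|z))$. The least $n$ with $h(n)>j$ exceeds $K(x|z)$ and is computable from $j$. Hence $\alpha(x|z)=O(\log h(K(x|z)))$ for every such $h$.

**Robustness.** Equation (7) remains true if A4 holds only within a factor polynomial in $\kappa(x,y|z)$; see Appendix A. This covers the textbook product rule $w(x,y|z)\approx w(x|z)\,w(y|x,z)$ with such factors.

**No axiom is redundant.** Each of the following rules satisfies three of the axioms and violates (7).

- *Without A1.* Use $K$ relative to the halting problem. Strings incompressible relative to this oracle force $\beta=1$. But the first string of length $n$ with $K\ge n$ has relativized complexity $O(\log n)$.
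- *Without A2.* Ignore $z$. Put $w(x,y):=\frac12w(x)w(y)$ on pairs and $w(x):=4^{-\ell(x)-1}$ on other strings. Induction on length gives $\sum w\le1$. This prior is computable, so $\kappa=O(K)$ is impossible.
- *Without A3.* Use $2^{-\beta(z)K(x|z)}$, where $\beta(z)$ is computable, has range $\{1,2\}$, and satisfies $\beta(\langle t,z\rangle)=\beta(z)$.
- *Without A4.* Use $2^{-\psi(K(x|z))}$ for a strictly increasing profile such that $\psi(n)/n$ has no limit.

## 4 How to Choose the Exponent

Two classical principles for expressing ignorance both select $\beta=1$. We prove this first, and then turn to the slack in (8).

**Indifference and entropy.**

**Corollary 4.** *For a rule satisfying A1–A4, the following are equivalent.*

1. *$\beta=1$.*
2. *Each of $N$ alternatives gets a constant fraction of Laplace's share: $w(i|N)\ge^\times1/N$ for $1\le i\le N$.*
3. *The entropy $-\sum_xw(x)\log w(x)$ is infinite.*

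*Proof.* Let $\beta=1$. Statement 2 follows from (8) and (1b), because $\alpha(i|N)=O(1)$.

For statement 3, consider strings $u$ of length $n=2^j$. They have $K(u)\le n+O(\log j)$ and $\alpha(u)=O(\log j)$. So $w(u)\ge2^{-n}j^{-O(1)}$ for large $j$. At least half of them have $w(u)\le2^{1-n}$. These contribute at least $(n-1)j^{-O(1)}$ to the entropy, which is unbounded in $j$.

Now let $\beta>1$. By (1a), some $i\le N$ has $K(i|N)\ge\log N$, so (7) contradicts statement 2. Also (7) gives $-w(x)\log w(x)\le^\times2^{-K(x)}$, so the entropy is finite. ∎

The indifference principle and regrouping invariance conflict in their exact forms [Wal96, Hut07]. With constant factors allowed they are compatible. Together with A1, A3 and A4 they determine the universal prior to the accuracy (8).

**Limits of the characterization.** The term $\alpha$ cannot be deleted, and partial maps are needed.

**Theorem 5.**

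1. *Some rule satisfies A1–A4 with $\beta=1$ and has $w(x)2^{K(x)}\to0$.*
2. *Some rule satisfies A1 and A4, satisfies A2 and A3 for all total maps, and violates (7) for every $\beta$.*

**Admissibility.** The prior in part 1 is inferior to the universal prior by a growing factor on all large hypotheses. Call an l.s.c. prior $w$ *admissible* if no l.s.c. prior $w'$ satisfies $w'(x)/w(x)\to\infty$.

This is much weaker than dominance. Dominance requires $w$ to be within a constant factor of each competitor at every $x$. Admissibility requires this only at infinitely many $x$.

**Theorem 6.** *An l.s.c. prior is regrouping invariant and admissible if and only if $w(x)=^\times2^{-K(x)}$. For the "only if" direction, (3) is needed only for total surjective maps.*

By (1d), this gives a dichotomy. An l.s.c. regrouping invariant prior is either universal, or its ratio to the universal prior tends to zero.

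## 5 Discussion

**Critique and problems.** The axioms hold within constant factors, so they cannot select a reference machine or determine predictions from short sequences. Exact invariance is no remedy, since it would make all weights equal.

Axiom A1 restricts the form of the prior, and the first example at the end of Section 3 shows that it carries weight. Without it, Theorem 1 still gives simple hypotheses large priors, but complex hypotheses may receive large priors too.

We have treated countable hypothesis spaces. We do not know a comparable characterization for priors on a continuum. We have also not determined the largest growth rate that the slack in (8) can attain.

**Summary.** We obtained the following results (+) and limitations (−).

- (+) Every invariant prior satisfies Occam's razor and a Solomonoff error bound.
- (+) Every l.s.c. invariant prior is a function of $K$, to logarithmic accuracy.
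- (+) For rules satisfying A1–A4, this function is $2^{-\beta K}$.
- (+) Indifference or infinite entropy gives $\beta=1$.
- (+) Regrouping invariance and admissibility characterize the universal prior exactly.
- (−) Invariance forces incomputability.
- (−) Without admissibility, an unbounded but very slowly growing factor remains.

**Conclusion.** The universal prior is usually introduced by postulating Occam's razor, and its consistency properties are checked afterwards. Among semi-computable priors the order can be reversed. The consistency properties imply both the preference for simplicity and the use of Kolmogorov complexity to measure it.

## A Proofs of Theorems 2, 3, 5, and 6

**Proof of Theorem 2.** Put $F(n):=\max_{\ell(u)\le n}\kappa(u)$. This function is u.s.c. and nondecreasing. Normalization gives $F(n)\ge n$. Its increments are bounded because appending a bit is injective. So $F$ is a profile. We show (6) for $\psi=F$.

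Run all programs in parallel. Let $f(p,n):=U(p)$ if $p$ is the first program of length $n$ found to produce this output. The map $f$ is injective in $p$. Taking $n=K(x)$ in (5) gives
$$\kappa(x)\le F(K(x))+O(\log K(x)).$$

For the other direction we renumber a sublevel set, as in Shen's theorem. Let $k=\kappa(x)$. The set $\{x':\kappa(x')\le k\}$ is enumerable given $k$, and its size $N$ lies between $1$ and $2^k$. Send its $i$-th enumerated element to the $i$-th string. Let $n$ be maximal with $2^{n+1}-1\le N$. All strings of length at most $n$ are reached, so (5) gives $F(n)\le k+O(\log k)$.

The string $x$ is determined by $k$ and its index, so $K(x)\le n+O(\log k)$. Since $F$ is nondecreasing with bounded increments, $F(K(x))\le k+O(\log k)$. Theorem 1 gives $\log k=O(\log K(x))$, which proves (6).

Now assume (3). Let $\ell(u)=j\le n\le n'$. At least $2^{n'-n}$ strings $v$ of length $n'$ extend $u$, and each has $\kappa(v,j)\le F(n')+O(\log n)$. Apply (3) to $\langle v,j\rangle\mapsto v_{1:j}$ and maximize over $u$. This gives
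$$F(n)-n\le F(n')-n'+O(\log n).$$
So $\psi(n):=n+\min_{n'\ge n}(F(n')-n')$ is within $O(\log n)$ of $F(n)$. It is u.s.c., at least $n$, and strictly increasing. Its increments are bounded by the largest increment of $F$.

Conversely, let $\psi$ be a profile. By (1a) and monotonicity of $\psi$, the function $2^{-\psi(K)}$ is an l.s.c. prior. It satisfies (2) by (1c) and bounded increments. If $\psi$ is strictly increasing, then $\phi(n):=\psi(n)-n$ is nondecreasing with bounded increments. So $f(x)=y$ implies $\phi(K(x))\ge^+\phi(K(y))$, and
$$\sum_{x:f(x)=y}2^{-\psi(K(x))}\le^\times2^{-\phi(K(y))}\sum_{x:f(x)=y}2^{-K(x)}\le^\times2^{-\psi(K(y))}.\qquad∎$$

**Proof of Theorem 3.** Axioms A2 and A3 give
$$\kappa(f(x,z)|z)\le^+\kappa(x|z)\le^+\kappa(x|g(z)).$$
Define
$$F(n|z):=\max_{\ell(u)=n}\kappa(u|z),\qquad\Phi(n):=\min_zF(n|z),\qquad N(k|z):=\#\{x:\kappa(x|z)\le k\}.$$
Both $F$ and $\Phi$ are u.s.c. Normalization gives $\Phi(n)\ge n$ and $N(k|z)\le2^k$.

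*Step 0: Crude bounds.* By A3, $\kappa(\epsilon|z)$ is bounded. By A2, appending a bit costs at most a constant $c$, so $F(n|z)\le^+cn$. Applying A2 to the map $U$, and (1d) to $w$, yields
$$K(x|z)\le^+\kappa(x|z)\le^+F(K(x|z)\,|\,z)\le^+cK(x|z).\tag9$$

Next apply A3 to the maps $z\mapsto\langle\epsilon,z\rangle$ and $\langle p,z\rangle\mapsto\langle pa,z\rangle$ for $a=0,1$. After enlarging $c$, this gives $\kappa(x|z)\le^+\kappa(x|p,z)+c\,\ell(p)$. Apply A3 once more to $\langle p,z\rangle\mapsto\langle U(p,z),z\rangle$, with $p$ a shortest program for $q$. We get
$$\kappa(x|z)\le^+\kappa(x|q,z)+cK(q|z).\tag{10}$$

*Step 1: A favorable background can be found.* Given $\langle\langle n,b\rangle,z\rangle$, search for a string $z'$ with $F(n|z')\le b$. By A1 this defines a map, and the search succeeds whenever $b\ge\Phi(n)$. Hence A3 gives
$$F(n\,|\,\langle n,b\rangle,z)\le^+b\qquad\text{for all }z\text{ and all integers }b\ge\Phi(n).\tag{11}$$

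*Step 2: Counting.* Let $N(k|z)\ge1$. Put $n=\lfloor\log N(k|z)\rfloor$ and $z'=\langle\langle n,k\rangle,z\rangle$. Given $z'$, enumerate the strings $x$ with $\kappa(x|z)\le k$, and map the first $2^n$ of them onto $\{0,1\}^n$. If $x$ is sent to $u$, then
$$\kappa(u|z')\le^+\kappa(x|z')\le^+\kappa(x|z)\le k.$$
So $F(n|z')\le^+k$, and therefore
$$\Phi(\lfloor\log N(k|z)\rfloor)\le^+k.\tag{12}$$

*Step 3: $\Phi$ is linear.* Put $\beta:=\liminf_{l\to\infty}F(l|\epsilon)/l$, so that $1\le\beta\le c$. Axioms A4 and A3 give a constant $c_1$ with
$$\kappa(x,y|z)\le\kappa(x|z)+\kappa(y|z)+c_1.\tag{13}$$

Fix $n\ge1$ and a background $z$ with $F(n|z)=\Phi(n)$. Concatenation is a map, so (13) gives $F(rn|z)\le r(\Phi(n)+O(1))$ for all $r\ge1$. By A3 for the constant map with value $z$, the difference $F(rn|\epsilon)-F(rn|z)$ is bounded above independently of $r$. Dividing by $r$ and letting $r\to\infty$ gives $\beta n\le^+\Phi(n)$.

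For the reverse inequality, use $n$ as the background. Given any string $v$, take the $t$ that A4 provides for $v$ and $n$. Since $F(n|t,n)\ge\Phi(n)$, some $u$ of length $n$ has $\kappa(u|t,n)\ge\Phi(n)$. The pair $\langle v,u\rangle$ is computable from $vu$ and $n$. Hence
$$\kappa(vu|n)\ge^+\kappa(v,u|n)\ge^+\kappa(v|n)+\Phi(n).$$
Start from a string of length $l\bmod n$ and append $\lfloor l/n\rfloor$ blocks in this way. We obtain
$$F(l|\epsilon)\ge^+F(l|n)\ge\lfloor l/n\rfloor\,(\Phi(n)-O(1)).$$
Letting $l\to\infty$ gives $\beta n\ge^+\Phi(n)$. So there is a constant $c_2$, enlarged to cover $n=0$, with
$$|\Phi(n)-\beta n|\le c_2\qquad\text{for all }n.\tag{14}$$
In particular $\beta=\inf_{n\ge1}(\Phi(n)+c_2)/n$ is u.s.c.

*Step 4: Upper bounds.* Let $p$ be a shortest program for $x$ given $z$, and let $n\ge\ell(p)$. Choose an integer $b$ with $\beta n+c_2\le b\le\beta n+c_2+2$, and put $z'=\langle\langle n,b\rangle,z\rangle$. Take the $t$ that A4 provides for $p$ and $z'$. By (14), some $u$ of length $n-\ell(p)$ has
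$$\kappa(u|t,z')\ge\beta(n-\ell(p))-c_2.$$
The domain of $U(\cdot,z)$ is prefix-free, so $\langle p,u\rangle$ is computable from $pu$ and $z'$. Using A4, A2 and (11) in turn,
$$\kappa(p|z')+\beta(n-\ell(p))\le^+\kappa(p,u|z')\le^+\kappa(pu|z')\le^+\beta n.$$
Hence $\kappa(x|z')\le^+\kappa(p|z')\le^+\beta K(x|z)$. By (10),
$$\kappa(x|z)\le^+\beta K(x|z)+cK(n,b|z).$$
The choice $n=K(x|z)$ gives the upper bound in (7). If $\beta$ is computable, a suitable $b$ is computable from $n$. Minimizing over $n$ then gives the upper bound in (8).

*Step 5: Lower bounds.* By (12) and (14), $N(k|z)\le C\,2^{k/\beta}$ for a constant $C$. Given $z$, the string $x$ is determined by $k=\kappa(x|z)$ and an index of at most $N(k|z)$. So $K(x|z)\le k/\beta+O(\log k)$. With (9), this proves the lower bound in (7).

To remove the logarithm we use McMillan's power trick [McM56]. Fix $z$ and a finite nonempty set $S$. Put
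$$Z:=\sum_{x\in S}2^{-(\kappa(x|z)+c_1)/\beta},\qquad L:=\max_{x\in S}\kappa(x|z)+c_1.$$
Code each tuple in $S^r$ by nested pairs $\tau$. Distinct tuples get distinct codes, and (13) gives $\kappa(\tau|z)\le\sum_i(\kappa(x_i|z)+c_1)\le rL$. Therefore
$$Z^r\le\sum_{k\le rL}N(k|z)\,2^{-k/\beta}\le C(rL+1).$$
This holds for all $r$, so $Z\le1$. Since $S$ was arbitrary, $\sum_x2^{-(\kappa(x|z)+c_1)/\beta}\le1$ for every $z$. If $\beta$ is computable, the summand is l.s.c., and (1d) gives the lower bound in (8).

The number $\beta$ is unique because $K$ is unbounded. Section 3 showed that every u.s.c. $\beta\ge1$ occurs. ∎

**Proof of robustness.** Steps 0–2 do not use A4. By (10), and (11) with $b=\Phi(n)$, we have $F(n|z)=\Phi(n)+O(\log n)$ uniformly in $z$.

Let $\ell(u)=a$ and $\ell(v)=a'$. By A2, A3 and (10), $\kappa(uv)=\kappa(u,v)+O(\log a)$. Apply the approximate form of A4 and maximize first over $v$, then over $u$. This gives
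$$\Phi(a+a')=\Phi(a)+\Phi(a')+O(\log(a+a')).$$
As in [Hye41], telescoping shows that $\lim_j2^{-j}\Phi(2^jn)$ exists and is within $O(\log n)$ of $\Phi(n)$. The limit is additive in $n$, so it equals $\beta n$ for some $\beta\ge1$.

The upper bound in (7) now follows from (9). By (12), $\log N(k|z)\le k/\beta+O(\log k)$, and the lower bound follows as at the start of Step 5. ∎

**Proof of Theorem 5.** Both examples add a slowly growing term to $K$, an idea used in [Tav11]. Here the term must also obey a chain rule.

Let $\mathcal F$ be the class of all maps, or of all total maps. Suppose that $G\ge0$ is nondecreasing, that $\gamma\ge0$ is u.s.c., and that for all $f\in\mathcal F$
$$G(f(x,z))\le^+\max\{G(x),G(z)\},\qquad\gamma(x|z)=^+\max\{G(x),G(z)\}-G(z).\tag{15}$$
Then $w:=2^{-K-\gamma}$ satisfies A1. For $f,g\in\mathcal F$, (15) gives
$$\gamma(f(x,z)|z)\le^+\gamma(x|z)\le^+\gamma(x|g(z)).$$
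So $w$ inherits A2 and A3 for $\mathcal F$ from $2^{-K}$.

Applying (15) to pairing and to total extensions of its projections gives $G(\langle x,y\rangle)=^+\max\{G(x),G(y)\}$. For $t=\langle x,K(x|z)\rangle$ we have $G(t)=^+G(x)$, because $K(x|z)$ is bounded by a total computable function of $x$. The differences in (15) therefore telescope:
$$\gamma(x,y|z)=^+\gamma(x|z)+\gamma(y|t,z).$$
With (1e), this proves A4. It remains to choose $G$ and $\gamma$.

*Part 1.* Let $B(n):=\max(\{n+1\}\cup\{x:K(x)\le n\})$. This function is nondecreasing and l.s.c. Write $B^r$ for its $r$-th iterate, and put
$$\gamma(x|z):=\min\{r:B^r(z)\ge x\},\qquad G(x):=\gamma(x|0).$$
Then $\gamma$ is u.s.c. For $z>0$ we have $B^{G(z)-1}(0)\le z\le B^{G(z)}(0)$, which gives the second relation in (15).

Let $f$ be any map and $M=\max\{x,z\}$. Then $K(f(x,z))=O(\log M)$, so $f(x,z)\le B(M)$ for large $M$. Since $G(B(M))\le G(M)+1$, the first relation in (15) holds for all maps.

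Finally, $x\le B(K(x))$ gives $G(x)\le G(K(x))+1$. Using this twice, together with $G(n)\le n$, we get $G(x)\le K(K(x))+2=O(\log K(x))$. So $\beta=1$, while $w(x)2^{K(x)}=2^{-G(x)}\to0$.

*Part 2.* Let the *size* of a halting program be the maximum of its length, its running time and its output. Let $\Omega_x$ be the sum of $2^{-\ell(p)}$ over programs of size at most $x$. It is computable and increases to an l.s.c. limit $\Omega$.

A program with output $n$ has size at least $n$. Also, (1d) applies to the distribution of sizes. Hence
$$T(x):=\Omega-\Omega_x=^\times\sum_{n>x}2^{-K(n)}.$$
Put $G:=-\log T$. Let $\gamma(x|z):=0$ for $x\le z$, and for $x>z$ let
$$\gamma(x|z):=G(x)-G(z)=\log\Big(1+\frac{\Omega_x-\Omega_z}{\Omega-\Omega_x}\Big).$$
This decreases in $\Omega$, so it is u.s.c. For strictly increasing computable $h$, (1c) gives $T(h(x))\ge^\times T(x)$. Every total map $f(x,z)$ is bounded by $h(\max\{x,z\})$ for such an $h$. So (15) holds for total maps.

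We have $G(x)\le^+K(n)$ for all $n>x$, so $G(x)=O(\log\ell(x))$. Strings with $K(x)\ge\ell(x)$ would therefore force $\beta=1$ in (7).

Now let $x_n$ be least with $\Omega_{x_n}\ge2^{-n}(\lceil2^n\Omega\rceil-1)$. Then $G(x_n)\ge n$, so $x_n\to\infty$. Also $K(x_n)\le n+O(\log n)$. Thus $\kappa(x_n)\ge(2-o(1))K(x_n)$, which contradicts $\beta=1$. ∎

**Proof of Theorem 6.** A prior $w=^\times2^{-K}$ is invariant and admissible by (1d). For the converse we adapt the waiting argument of Kučera and Slaman [KS01]; see [BSh11] for its use with slowly converging series.

Let $p_1,p_2,\dots$ enumerate the halting programs without repetition. Let $w_s\uparrow w$ be computable rational approximations. For each $r\ge1$ we build a map $f_r$ and an l.s.c. function $q_r$. Start with $q_r=0$, a left endpoint $a=0$, and a counter $i=1$. At stage $s=0,1,2,\dots$ do the following.

- If $\sum_{x=a}^sw_s(x)>4^{-r}2^{-\ell(p_i)}$, set $f_r:=U(p_i)$ on $[a,s]$. Then set $a:=s+1$ and increase $i$ by one.
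- Otherwise raise $q_r(x)$ to $w_s(x)$ for all $x\in[a,s]$.

While the counter equals $i$, the function $q_r$ receives mass at most $4^{-r}2^{-\ell(p_i)}$. By Kraft's inequality, $\sum_xq_r(x)\le4^{-r}$.

Suppose the counter eventually stops for every $r$. Then, for each $r$, $q_r(x)=w(x)$ for all large $x$. So $w':=\frac12(w+\sum_{r\ge1}2^rq_r)$ is an l.s.c. prior with $w'/w\to\infty$. This contradicts admissibility.

Hence the counter tends to infinity for some $r$. Then $f_r$ is total and surjective, and (3) gives
$$w(y)\ge^\times\sum_{x:f_r(x)=y}w(x)\ge4^{-r}2^{-K(y)}.$$
The reverse inequality is (1d). ∎
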